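# Convergence of Density Shaping by a Single Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the convergence theorem of Baram and Roth for a density shaping neuron. The neuron has a scalar i.i.d. input and zero threshold, and is trained by steepest ascent with exact line search. The population equation is assumed to have a single positive solution, at which it changes sign, and its integrand to satisfy a second moment bound. The trained weight converges to that solution in probability, provided that either the initial weight is fixed and the iterates remain bounded, or the sample equation has a single positive solution. The iteration ends after one step, and one integration takes the place of a uniform law of large numbers. An example in the appendix shows that the two alternative provisions cannot both be removed.

## 1 Introduction

Maximizing the output entropy of a sigmoidal network is an established way of learning a probability density ([1]–[3]), closely related to maximum likelihood [4]. Baram and Roth [1] showed, for a scalar input, that the weight trained on a sample approaches the optimal weight as the sample grows. Their proof employs the global convergence theorem for steepest descent (see [5]), the central limit theorem, and a second order expansion of an inverse function. It also applies, at the trained weight, an error estimate obtained for a fixed weight.

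Standard statistical tools offer two other routes. If the sample equation has only one solution, a change of sign between two fixed points locates it ([6], [7], [8, Lemma 5.10]). If there may be several, this argument does not tell which one the algorithm finds. One then turns to Wald's method [9] or to a uniform law of large numbers [10], which require an integrable envelope and a finite covering of the parameter set. On either route the iteration must be treated separately.

In this work we prove the theorem from first principles. With one weight, an exact line search reaches a stationary point at once, so no convergence theory is needed for the iteration. From a fixed start, the loss of entropy at that point is, with high probability, at most an integral of the sampling error. The expectation of this integral is computed one weight at a time, so no envelope, covering or Taylor expansion is needed, and the sample equation may have any number of solutions. When it has only one, our statistical step is the classical sign argument, which we do not shorten. The saving in that case is confined to the iteration.

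The ingredients are familiar. Termination of a one-dimensional line search is folklore, and comparing the criterion at the estimate with its value at the optimum goes back to Wald [9]. Controlling a random function through its increments or its derivative is common in likelihood theory [11]. In particular, Barnes and Dytso [12] write the centered log-likelihood increments as integrals of the centered score, and then take a union bound over a finite set of parameters. We take the expectation of the integral directly.

## 2 Training a Single Neuron

Let $G$ be a sigmoid whose derivative $g$ is positive and continuously differentiable, and let $s=g'/g$. Let $x_1,\dots,x_N$ be independent copies of a scalar input $x$. For $w>0$ put

$$r(w,x)=wx\,s(wx),\qquad R(w)=E\{r(w,x)\},\qquad R_N(w)=\frac1N\sum_{i=1}^N r(w,x_i)$$

The optimal weight satisfies the population equation

$$f(w)\equiv 1+R(w)=0 \tag{1}$$

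whose sample counterpart is

$$f_N(w)\equiv 1+R_N(w)=0 \tag{2}$$

The empirical entropy criterion and its derivative are

$$Q_N(w)=\log w+\frac1N\sum_{i=1}^N\log g(wx_i),\qquad Q_N'(w)=\frac{f_N(w)}{w} \tag{3}$$

**The algorithm**

Starting from $w_0>0$, steepest ascent generates

$$w_{k+1}=w_k+\alpha_k\frac{f_N(w_k)}{w_k} \tag{4}$$

As in [1], the step is the one that maximizes the criterion: $\alpha_k\ge0$ maximizes $Q_N(w_{k+1})$ subject to $w_{k+1}>0$. The definition of the algorithm presupposes that this maximum is attained. Allowing negative $\alpha_k$ would only enlarge the set searched, and the same proof would apply.

**Theorem** Suppose that the following conditions hold.

1. $R$ is continuous, (1) has exactly one positive solution $w^*$, and $f$ changes sign at $w^*$.
2. There are constants $K,l>0$ such that $E\{r^2(w,x)\}\le Kw^l$ for all $w>0$.
3. Either
   - (a) $w_0$ is a constant and, for some constant $b$, $P\{w_k\le b\text{ for all }k\}\to1$ as $N\to\infty$; or
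   - (b) equation (2) has exactly one positive solution, in which case $w_0$ may depend on the sample.

Then $w_k=w^\dagger$ for all $k\ge1$, where $w^\dagger$ solves (2), and for every $\delta>0$

$$\lim_{N\to\infty}P\{|w^\dagger-w^*|<\delta\}=1$$

**Proof** Consider first a fixed sample. The first line search ranges over a set $H$, which is $[w_0,\infty)$, $(0,w_0]$ or $\{w_0\}$, according as $f_N(w_0)$ is positive, negative or zero. In the first two cases $Q_N$ rises as $w$ moves from $w_0$ into $H$, so the maximizer $w_1$ is interior to $H$. Thus $f_N(w_1)=0$ in all three cases, and by (4) the iteration stays at $w^\dagger=w_1$.

Now let $N$ grow, and fix $0<\delta<w^*$. By condition 2, $R(w)\to0$ as $w\to0$. By condition 1, $f(w)$ therefore has the sign of $w^*-w$. Condition 2 also gives

$$E|f_N(w)-f(w)|\le\left(\frac{\operatorname{var}r(w,x)}{N}\right)^{1/2}\le\left(\frac{Kw^l}{N}\right)^{1/2} \tag{5}$$

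Hence, at any fixed $w\ne w^*$, $f_N(w)$ has the sign of $w^*-w$ with probability tending to 1. Under 3(b), take $w=w^*\pm\delta$. The continuous function $f_N$ then vanishes between these points, and its only zero is $w^\dagger$, as required.

Under 3(a), take $w=w_0$, and enlarge $b$ so that $b\ge w^*$. With probability tending to 1, $w^\dagger\le b$ and $H$ contains $w^*$ (it always does if $w_0=w^*$). On this event $Q_N(w^*)\le Q_N(w^\dagger)$, which by (3) means $\int_{w^\dagger}^{w^*}f_N(w)\,dw/w\le0$. Consequently

$$L(w^\dagger)\equiv\int_{w^\dagger}^{w^*}f(w)\,\frac{dw}{w}\;\le\;\int_0^b|f_N(w)-f(w)|\,\frac{dw}{w}\equiv Z_N \tag{6}$$

The function $L$ vanishes at $w^*$ and increases strictly as its argument moves away on either side. So $|w^\dagger-w^*|\ge\delta$ forces $Z_N\ge m$, where $m=\min\{L(w^*-\delta),L(w^*+\delta)\}>0$. By Markov's inequality, Tonelli's theorem and (5),

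$$P\{Z_N\ge m\}\le\frac1m\int_0^b\left(\frac{Kw^l}{N}\right)^{1/2}\frac{dw}{w}=\frac{2}{lm}\left(\frac{Kb^l}{N}\right)^{1/2}\longrightarrow0$$

which proves the theorem. ∎

**Relation to the original conditions**

In [1], $w^*$ is taken to be the solution of (1), and the following are assumed:

- $R$ is twice continuously differentiable, with differentiation and expectation interchangeable;
- $R'(w^*)\ne0$;
- the moment bound of condition 2 holds, with an integer $l$;
- the iterates stay between two positive constants.

These imply conditions 1 and 2 and the bound in 3(a). We have not used the second derivative, the interchange, or the lower bound on the iterates.

The weight $w^\dagger$ is described in [1] both as the solution of (2) and as its iterative solution. If the first description is read as an assumption of uniqueness, the theorem of [1] is contained in case 3(b), for every initialization. If uniqueness is not assumed, case 3(a) proves it for every fixed initialization. The appendix shows that in this second reading the start cannot be allowed to depend arbitrarily on the sample.

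## 3 Applications and Extensions

**Application to the hyperbolic tangent**

For this nonlinearity the sample need only be examined at the single weight $w^*$.

**Example:** Let $G(u)=0.5[1+\tanh u]$, and let $x$ have a density, zero mean and finite variance $\sigma^2$. Then $r(w,x)=-2wx\tanh(wx)$, so condition 2 holds with $K=4\sigma^2$ and $l=2$. Both $R$ and, almost surely, $R_N$ decrease continuously and strictly from $0$ to $-\infty$. Hence conditions 1 and 3(b) hold, and every line search attains its maximum.

To obtain an explicit bound, put

$$T(w)=-\frac{R_N(w)}{w}=\frac2N\sum_{i=1}^N x_i\tanh(wx_i)$$

This function is increasing, $T(w^\dagger)=1/w^\dagger$, and $E\{T(w^*)\}=1/w^*$. If $w^\dagger\ge w^*$, then $T(w^*)\le1/w^\dagger\le1/w^*$. Otherwise both inequalities are reversed. In either case $1/w^\dagger$ lies between $T(w^*)$ and its mean, so for every $N$

$$E\left\{\left(\frac1{w^\dagger}-\frac1{w^*}\right)^2\right\}\le\operatorname{var}T(w^*)\le\frac{4\sigma^2}{N}$$

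**Stationary inputs**

Independence was used only in (5). If the inputs are stationary and ergodic, then $E|f_N(w)-f(w)|$ is at most $(Kw^l)^{1/2}$ and tends to zero by the mean ergodic theorem. Dominated convergence gives $E\{Z_N\}\to0$, so the theorem remains valid.

**Other step rules**

Under an additional assumption, the same integration covers every solution of (2) in a compact interval, however it was found. Assume independent inputs and conditions 1 and 2, and let $I\subset(0,\infty)$ be a compact interval containing $w^*$. Suppose that on $I$ both $r$ and $R$ are continuously differentiable in $w$, that $R'=E\{\partial r/\partial w\}$, and that

$$\int_I E|\partial r/\partial w|\,dw<\infty$$

Every solution $v\in I$ of (2) satisfies

$$|f(v)|=|f_N(v)-f(v)|\le|f_N(w^*)-f(w^*)|+\int_I|R_N'(w)-R'(w)|\,dw$$

The right hand side does not involve $v$. Its expectation tends to zero by the $L^1$ law of large numbers and dominated convergence. Since $|f|$ is bounded away from zero on $I\setminus(w^*-\delta,w^*+\delta)$, all solutions in $I$ lie within $\delta$ of $w^*$ with probability tending to 1.

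## 4 Conclusion

The convergence theorem for a scalar density shaping neuron follows from two elementary facts. An exact line search ends at a stationary point. From a fixed start and with bounded iterates, the loss at that point is controlled by an integral whose mean is $O(N^{-1/2})$. When the sample equation has a single solution, the classical sign argument replaces the second fact. As in [1], the proof concerns a single weight. For a weight matrix the iteration does not generally stop after one step, and a further argument would be needed.

## Appendix: Spurious Solutions of the Sample Equation

This appendix is not needed for the proof. We show that the smoothness and moment conditions of [1] allow (2) to have a solution that stays away from $w^*$. Inconsistent roots of likelihood equations are a classical phenomenon [13]. The point here is that they occur in the present model.

**Construction** Let $x$ be symmetric, and let $t=\log|x|$ have the density

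$$p(t)=c\sum_{j\ge1}e^{-10j}\beta\big(4^j(j-t)\big)$$

where $\beta\ge0$ is a nonzero smooth function supported in $[0,1]$. The $j$'th term is supported in $A_j=[j-4^{-j},j]$. The functions $p,p',p''$ vanish for $t<3/4$ and are bounded in modulus by $Ce^{-7t}$. In particular, $E\{x^4\}<\infty$ and $\sigma^2=E\{x^2\}>4$.

Let $h\ge0$ be smooth and supported in the intervals $B_i=[i+4^{-i},\,i+2\cdot4^{-i}]$, $i\ge1$, with $h(\tau_i)\ge e^{48i}$ at some $\tau_i\in B_i$. Make the peaks so narrow that $C\int(h+h^2)\le1$. Define the positive, smooth, even density

$$g(u)=c'\exp\left(-\frac{u^2}{2}+\int_{-\infty}^{\log|u|}h(\tau)\,d\tau\right)$$

With $\theta=\log w$, we have $r(w,x)=-w^2x^2+h(\theta+t)$ and

$$f(w)=1-\sigma^2w^2+\kappa(\theta),\qquad \kappa(\theta)=\int h(\tau)\,p(\tau-\theta)\,d\tau$$

**The conditions** The bounds on $p$ show that $\kappa$ is twice continuously differentiable, that $|\kappa|,|\kappa'|\le w^2$, and that $E\{h^2(\theta+t)\}\le w^4$. Thus condition 2 holds with $l=4$. Also $f'<0$ everywhere, $f(0+)=1$ and $f(1)\le2-\sigma^2<0$. So (1) has a single positive solution $w^*<1$, and $R'(w^*)\ne0$.

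For the interchange, fix $\theta$. If $\theta+A_j$ meets $B_i$, then

$$0<\theta-(i-j)\le2\cdot4^{-i}+4^{-j}<1$$

This forces $i-j=\lfloor\theta\rfloor$, and can therefore happen for only finitely many pairs $(i,j)$. The products of $h(\theta+t)$ and its derivatives with $p(t)$ and its derivatives thus have compact support in $t$. Integration by parts gives $\kappa'(\theta)=E\{h'(\theta+t)\}$ and $\kappa''(\theta)=E\{h''(\theta+t)\}$. Hence differentiation and expectation can be interchanged twice at every $w$.

**The spurious solution** Take $j=\lceil(\log N)/24\rceil$. The probability of $A_j$ is a constant multiple of $(4e^{10})^{-j}$, hence at least a constant multiple of $N^{-1/2}$. With probability tending to 1, some sample point therefore has $\log|x_n|\in A_j$. Then $\theta=\tau_j-\log|x_n|$ lies in $(0,1)$, and $h(\tau_j)\ge N^2$ gives

$$f_N(e^\theta)\ge1-\frac{e^2}{N}\sum_{i=1}^Nx_i^2+N$$

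With probability tending to 1, this is positive while $f_N(1)<0$, so (2) has a solution in $(1,e)$. An iteration started at this solution stays there. Its iterates lie between two positive constants with probability tending to 1, yet $w^\dagger-w^*>1-w^*>0$.

A fixed start, on the other hand, satisfies 3(a). Indeed, $Q_N(w)$ differs from $\log w-\frac{w^2}{2N}\sum x_i^2$ by a uniformly bounded amount. The line search therefore attains its maximum, and $Q_N(w_1)\ge Q_N(w_0)$ confines $w_1$ to a fixed compact subinterval of $(0,\infty)$ with probability tending to 1. The theorem thus applies to this neuron, although no argument that uses only the equation $f_N(w^\dagger)=0$ can give its conclusion.

## References

[1] Y. Baram and Z. Roth, "Density Shaping by Neural Networks with Application to Classification, Estimation and Forecasting", CIS Report 9420, Technion, December 1994.

[2] Z. Roth and Y. Baram, "Multidimensional Density Shaping by Sigmoids", *IEEE Transactions on Neural Networks*, Vol. 7, 1996.

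[3] A. J. Bell and T. J. Sejnowski, "An Information-Maximization Approach to Blind Separation and Blind Deconvolution", *Neural Computation*, Vol. 7, 1995.

[4] G. Miller and D. Horn, "Probability Density Estimation Using Entropy Maximization", *Neural Computation*, Vol. 10, 1998.

[5] D. G. Luenberger, *Linear and Nonlinear Programming*, 2nd ed., Addison-Wesley, 1984.

[6] H. Cramér, *Mathematical Methods of Statistics*, Princeton University Press, 1946.

[7] P. J. Huber, "Robust Estimation of a Location Parameter", *Annals of Mathematical Statistics*, Vol. 35, 1964.

[8] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[9] A. Wald, "Note on the Consistency of the Maximum Likelihood Estimate", *Annals of Mathematical Statistics*, Vol. 20, 1949.

[10] R. I. Jennrich, "Asymptotic Properties of Non-Linear Least Squares Estimators", *Annals of Mathematical Statistics*, Vol. 40, 1969.

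[11] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[12] L. P. Barnes and A. Dytso, "Sub-Gaussian Concentration and Entropic Normality of the Maximum Likelihood Estimator", arXiv:2605.07107, 2026.

[13] C. Kraft and L. Le Cam, "A Remark on the Roots of the Maximum Likelihood Equation", *Annals of Mathematical Statistics*, Vol. 27, 1956.
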